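# Optimal Masks for Snapshot Compressive Imaging of Shift-Invariant Scenes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In snapshot compressive imaging (SCI), each sensor pixel records one masked sum of $B$ frames. Existing theory bounds the error of random masks from above and tunes their distribution to minimize the bound. We determine what the best mask can guarantee for shift-invariant linear scene models with at most $\beta<1$ degrees of freedom per pixel. Under model error alone, the optimal worst-case error amplification is exactly $B\big(\sqrt{1-\beta/B}-\sqrt{\beta-\beta/B}\big)^{-2}$. Binary masks attain it at every sensor size, and no real-valued masks guarantee less. With model error $\delta$ and sensor noise $\sigma^2$, we find the exact worst-case and mean-square limits for $B\ge4$, apart from one range of noise levels where our bounds differ by a small factor (0.09 dB for $B=8$). The optimal masks are binary and have constant weight, with density $\sigma/(\sigma+\sqrt{\sigma^2+B\delta})$ up to rounding. In contrast, i.i.d. and Markov masks have unbounded worst-case error for every $\beta>0$. The achievability result extends to arbitrary per-pixel hardware constraints and to all stationary sources.

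## 1 Introduction

An SCI camera multiplies each of $B$ video frames or spectral bands by a mask and adds the results on one sensor. The masks are usually binary, and they are the main part of the camera that a designer controls.

Zhao and Jalali [1] asked whether masks can be designed theoretically under such hardware limits. They bounded the error of compression-based recovery for masks that are i.i.d. Bernoulli, Markov within each frame, or Markov across frames. Their bounds favor independent masks with density below $1/2$. However, minimizing an upper bound over three random ensembles does not identify the best mask.

**Question:** What is the smallest error that a mask designed for the scene model can guarantee, and which masks achieve it?

We answer this question for shift-invariant linear models. These include band-limited videos, layers moving with known velocities, and the principal subspaces of every stationary source. The mask may depend on the model, as a learned mask does. Our contributions are as follows.

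1. **Achievability up to the critical dimension.** Take any distribution on the patterns that a single pixel can realize. Its patterns can be arranged on the sensor so that the camera retains an explicit fraction $\lambda_B(\beta)\ge(1-\sqrt\beta)^2$ of the expected information in every direction of the model (Theorem 4.1).
2. **A matching converse.** There are explicit models on which no mask does better, whether it is binary, gray-scale or signed (Theorem 4.2).
3. **Optimal masks.** We obtain the optimal guarantees and the optimal density in closed form. The density is below $1/2$, up to rounding, whenever there is model error (Theorem 4.3).
4. **Dependence across pixels is necessary.** For all three ensembles of [1], the worst-case error diverges with the sensor size, even for low-pass scenes (Theorem 4.4).
5. **General sources.** For every stationary source, a binary mask on $n$ pixels comes within a factor $(1-\sqrt{m/n})^{-2}$ of the best unconstrained linear system with $m<n$ measurements (Corollary 5.2).

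### 1.1 Related work

Compression-based analysis of SCI began with Gaussian masks [2]. It was extended to binary masks [1], untrained networks [3] and saturating sensors [4]. These works allow nonlinear signal classes, which our exact results do not, and their design rules come from upper bounds. Learned masks [5] and blue-noise masks [6] improve on independent ones in experiments.

For a single multiplexed detector, the trade-off between sensor noise and signal-dependent noise in choosing the open fraction is classical [7]. Binary codes are optimal under the photon budgets of [8]. Convolutional coded apertures can be designed optimally up to constants [9].

Mathematically, SCI mask design selects exactly one measurement vector from each of $n$ groups. If only the total number of vectors is prescribed, constants of the form we obtain are familiar from sparsification and subset selection [10–13]. The results of [10] also lead to exponential frames near the critical density [14]. Such methods may select several measurements at one pixel, so they do not produce a mask.

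With one vector per group, the general design problem is hard to approximate [15]. The Kadison–Singer theorem [16] controls the largest eigenvalue. The selectors derived from it [17] give a lower bound when $\beta$ is small. Chen and Liu [18] treat group constraints for restricted invertibility, where the selected vectors must be linearly independent rather than spanning. To our knowledge, the sharp spanning bound for all $\beta<1$ and its converse are new.

We use three earlier ideas. The passage from an expected characteristic polynomial to one outcome is due to Marcus, Spielman and Srivastava [16, 19]. The corresponding step for traces is volume sampling [12]. Csikvári [20] bounded matching numbers by combining a correlation inequality with a counting identity under a transitive symmetry. Lemma 6.1 applies that strategy to mixed characteristic polynomials and continues the resulting inequality up to the spectral edge.

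### 1.2 Notations

For symmetric matrices, $A\succeq A'$ means that $A-A'$ is positive semidefinite. The compression of $A$ to a subspace $\mathcal V$ is $A_{\mathcal V}$, and $\operatorname{adj}A$ is the adjugate. Norms are Euclidean. The weight of a binary vector is its number of ones, and $\mathbf 1$ is the all-ones vector.

### 1.3 Outline

Sections 2 and 3 define the measurements, models and error criteria. Section 4 states the main results, and Section 5 treats stationary sources. Section 6 contains the proofs and Section 7 concludes. Appendix A collects the facts about stable polynomials that we use.

## 2 Problem statement

The sensor is $\Gamma=\mathbb Z_{n_1}\times\mathbb Z_{n_2}$ and has $n=n_1n_2$ pixels. A data cube with $B\ge2$ frames is an element $x\in(\mathbb R^B)^\Gamma$, where $x(j)$ lists the $B$ values at pixel $j$. A mask assigns to each pixel a *pattern* $d_j$ from a set $\mathcal D\subseteq\mathbb R^B$ fixed by the hardware. The camera records

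$$y=H(x+\sqrt\delta\,w)+\sigma z,\qquad (Hx)_j=\langle d_j,x(j)\rangle. \tag{1}$$

Here $x$ is the part of the scene described by the model. The term $\sqrt\delta\,w$ is the part that the model misses, and it plays the role of the compression distortion in [1]. The term $\sigma z$ is sensor noise. We assume that $\delta,\sigma\ge0$ are not both zero.

Define the whitened patterns and the block-diagonal information matrix by

$$h_j=h(d_j)=\frac{d_j}{\sqrt{\sigma^2+\delta\|d_j\|^2}},\qquad J=\bigoplus_{j\in\Gamma}h_jh_j^\top,$$

with $h(0)=0$. For a distribution $\mu$ on patterns, put $\Sigma=\mathbb E_\mu[h(d)h(d)^\top]$. We let $\Sigma$ act on cubes pixel by pixel, so that $\Sigma=\mathbb EJ$ when every pattern has law $\mu$.

## 3 SCI recovery with shift-invariant models

A *model* is a nonzero subspace $\mathcal V\subseteq(\mathbb R^B)^\Gamma$ that is invariant under cyclic shifts of the pixels. No symmetry among the frames is assumed. We say that $\mathcal V$ has *load* at most $\beta$ if $\dim\mathcal V\le\beta n$. Recovery is impossible when $\dim\mathcal V>n$, and we fix $0<\beta<1$ throughout.

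We use two criteria. The first is the worst-case error,

$$E_{\rm w}=\inf_{\hat x}\ \sup_{x\in\mathcal V,\ \|w\|^2+\|z\|^2\le1}\|\hat x(y)-x\|^2=\frac1{\lambda_{\min}(J_{\mathcal V})}.$$

The second is the mean-square error per dimension when $w,z$ are independent standard Gaussian vectors,

$$E_{\rm av}=\inf_{\hat x}\ \sup_{x\in\mathcal V}\frac{\mathbb E\|\hat x(y)-x\|^2}{\dim\mathcal V}=\frac{\operatorname{tr}J_{\mathcal V}^{-1}}{\dim\mathcal V}.$$

Both are infinite if $J_{\mathcal V}$ is singular. To obtain the formulas, divide $y_j$ by $\sqrt{\sigma^2+\delta\|d_j\|^2}$, discarding pixels where this vanishes. The perturbation then ranges over a unit ball in the first case and is standard Gaussian in the second. In both cases least squares is minimax.

For either criterion, the *optimal guarantee* is

$$E^*(\beta,\mathcal D)=\sup_{n_1,n_2}\ \ \sup_{\mathcal V:\ \dim\mathcal V\le\beta n}\ \ \inf_{d\in\mathcal D^\Gamma}E .$$

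## 4 Theoretical results on optimal masks

For an integer $b\ge2$, define

$$\lambda_b(\beta)=\Big(\sqrt{1-\beta/b}-\sqrt{\beta-\beta/b}\Big)^2,\qquad \alpha_b(\beta)=\frac{1-\beta/b}{1-\beta}. \tag{2}$$

The first decreases in $\beta$ and the second increases. Let $\lambda_b^+$ be the first expression with a plus sign between the roots. Then $\lambda_b\lambda_b^+=(1-\beta)^2$ and $(1-\sqrt\beta)^2\le\lambda_b<1$.

### 4.1 Arbitrary per-pixel constraints

**Theorem 4.1.** *Let $\mu$ be a finitely supported distribution on patterns, and let $\mathcal V$ have load at most $\beta$. Some mask with all its patterns in the support of $\mu$ satisfies*

$$J_{\mathcal V}\succeq\lambda_B(\beta)\,\Sigma_{\mathcal V}.$$

*If $\Sigma_{\mathcal V}\succ0$, some such mask satisfies $\operatorname{tr}(\Sigma_{\mathcal V}J_{\mathcal V}^{-1})\le\alpha_B(\beta)\dim\mathcal V$.*

*Consequently, if $\mathcal D$ is finite and $\Lambda$ is the maximum of $\lambda_{\min}(\Sigma_{\mathcal V})$ over distributions on $\mathcal D$, then*

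$$\lambda_B(\beta)\,\Lambda\le\max_{d\in\mathcal D^\Gamma}\lambda_{\min}(J_{\mathcal V})\le\Lambda. \tag{3}$$

Computing $\Lambda$ is a convex problem in one $B\times B$ matrix. Thus (3) determines the value of the combinatorial design problem for each individual model, within a factor independent of $n$. The set $\mathcal D$ can encode a switching limit, a single exposure interval, or a cap on the collected light.

### 4.2 A converse for all masks

**Theorem 4.2.** *Let $\mathcal U\subseteq\mathbb R^B$ be a subspace of dimension $b\ge2$, and let $\epsilon>0$. There are a sensor and a model $\mathcal V\subseteq\mathcal U^\Gamma$ of load at most $\beta$ with the following property. For every $\gamma>0$ and every real mask whose whitened patterns have projections on $\mathcal U$ of squared norm at most $b\gamma$,*

$$\lambda_{\min}(J_{\mathcal V})\le\gamma\big(\lambda_b(\beta)+\epsilon\big),\qquad E_{\rm av}\ge\big(\alpha_b(\beta)-\epsilon\big)/\gamma .$$

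The model consists of sums of periodic scenes. Taking $\mathcal U=\mathbb R^B$ and patterns of weight one shows that neither constant in Theorem 4.1 can be improved.

### 4.3 Optimal guarantees and optimal density

For $s=1,\dots,B-1$, let $\mathcal D_s$ be the set of binary patterns of weight $s$, and put

$$\gamma(s)=\frac{s(B-s)}{B(B-1)(\sigma^2+\delta s)},\qquad\gamma^*=\max_s\gamma(s).$$

Let $s^*$ be the largest maximizer. With $p=s/B$,

$$\frac1{\gamma(s)}=\frac{B-1}{B}\Big(\frac{\sigma^2}{p}+\frac{\sigma^2+B\delta}{1-p}\Big).$$

This is strictly convex in $p$. Hence $s^*$ is $\lfloor Bp^*\rfloor$ or $\lceil Bp^*\rceil$, or $1$ when $Bp^*<1$, where

$$p^*=\frac{\sigma}{\sigma+\sqrt{\sigma^2+B\delta}} . \tag{4}$$

**Theorem 4.3.** *Let $\{0,1\}^B\subseteq\mathcal D\subseteq[0,1]^B$.*

*(a) If $\sigma=0$, then*

$$E^*_{\rm w}(\beta,\mathcal D)=\frac{B\delta}{\lambda_B(\beta)},\qquad E^*_{\rm av}(\beta,\mathcal D)=B\delta\,\alpha_B(\beta).$$

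*The same values hold for the pattern sets $\mathcal D_1$ and $\mathbb R^B$.*

*(b) If $B\ge4$ and $2\le s\le B-1$, then*

$$E^*_{\rm w}(\beta,\mathcal D_s)=\frac1{\gamma(s)\lambda_{B-1}(\beta)},\qquad E^*_{\rm av}(\beta,\mathcal D_s)=\frac{\alpha_{B-1}(\beta)}{\gamma(s)}.$$

*(c) If $B\ge4$ and $(B-3)\sigma^2\ge2\delta$, then $s^*\ge2$, and $E^*(\beta,\mathcal D)=E^*(\beta,\mathcal D_{s^*})$ for both criteria.*

*(d) For all $B\ge3$ and all $\sigma,\delta$,*

$$\frac1{\gamma^*\lambda_{B-1}}\le E^*_{\rm w}(\beta,\mathcal D)\le\frac1{\gamma^*\lambda_B},\qquad\frac{\alpha_{B-1}}{\gamma^*}\le E^*_{\rm av}(\beta,\mathcal D)\le\frac{\alpha_B}{\gamma^*}.$$

*Patterns of weight $s^*$ achieve the upper bounds, which exceed the lower bounds by a factor of at most $(B-1)^2/(B(B-2))$.*

The number $\lambda_B(\beta)/B$ is also the lower edge of the limiting spectrum of $n$ uniformly random orthonormal measurements of a $\beta n$-dimensional subspace of $\mathbb R^{nB}$ [21]. So, by (a), a designed binary mask is as stable as dense random sensing.

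The density (4) is below $1/2$ when $\delta>0$. For $\sigma,\delta>0$, it decreases with $B$ and increases with $\sigma$, which are the trends observed in [1] and [3]. For $B=8$, the weight $3$ maximizes $\gamma$ exactly when $1/12\le\delta/\sigma^2\le1/2$. The i.i.d. bound of [1] has a minimizer of the same form as (4), with a concentration term in place of $\sigma^2$.

### 4.4 Independent and Markov masks

Consider the following random masks.

- The patterns are i.i.d. across pixels, with any law on $[0,1]^B$, possibly tuned to the model and the sensor. This includes the Bernoulli and out-of-frame Markov masks of [1].
- The frames are independent stationary binary Markov chains in column order, with fixed transition probabilities $q_0=\Pr(1\mid0)$ and $q_1=\Pr(0\mid1)$ in $(0,1)$. These are the in-frame Markov masks of [1].

**Theorem 4.4.** *Fix $0<\theta<\pi$, and let $\mathcal V$ consist of the cubes whose frames have spatial frequencies in $[-\theta,\theta]^2$. For either kind of random mask, $E_{\rm w}\to\infty$ in probability as $n_1,n_2\to\infty$. If the masks are binary, then for every $\beta>0$ there are also models of load at most $\beta$ on which $E_{\rm av}=\infty$ with probability tending to one.*

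The load of the low-pass model tends to $B\theta^2/\pi^2$, which can be arbitrarily small. On the other hand, shifting a mask from Theorem 4.3 uniformly at random gives a stationary, dependent mask with bounded error. This does not contradict the bounds in [1], which concern a fixed signal and contain an additive term. It shows that their preference for independence does not extend to mask design in general.

## 5 Stationary sources

Let $x$ be a centered random cube whose covariance $K$ commutes with the shifts. It need not be Gaussian. Let $w,z$ in (1) be standard Gaussian, with $x,w,z$ independent. On $\mathcal V=\operatorname{range}K$, whose dimension may be as large as $nB$, define

$$P=(K^{-1}+J_{\mathcal V})^{-1},\qquad P_\mu=(K^{-1}+\Sigma_{\mathcal V})^{-1}.$$

The matrix $P$ is the error covariance of the best linear decoder.

**Theorem 5.1.** *Every mask whose patterns have empirical distribution $\mu$ satisfies $\operatorname{tr}P\ge\operatorname{tr}P_\mu$.*

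*Conversely, suppose that $\mu$ is finitely supported and $\operatorname{tr}(\Sigma_{\mathcal V}P_\mu)\le\beta n$. Some mask with patterns in the support of $\mu$ satisfies $P\preceq P_\mu/\lambda_B(\beta)$, and some such mask satisfies $\operatorname{tr}(\Sigma_{\mathcal V}P)\le\alpha_B(\beta)\beta n$.*

Let $e_1\ge e_2\ge\cdots$ be the eigenvalues of $K$, and let $\Delta_m=\sum_{i>m}e_i$. This is the smallest mean-square error of any linear encoder and decoder using $m$ noiseless measurements.

**Corollary 5.2.** *For $1\le m<n$, there are a mask with patterns in $\mathcal D_1$ and a linear decoder $\hat x$ of $y=Hx$ such that*

$$\mathbb E\|x-\hat x\|^2\le\frac{\Delta_m}{(1-\sqrt{m/n})^2}.$$

## 6 Proofs

The same quadratic governs achievability and the converse:

$$Q_\eta(\nu)=\eta\nu\Big(1-\frac{\beta\nu}b\Big)-(\nu-1)(1-\beta\nu)=\beta\Big(1-\frac\eta b\Big)\nu^2-(1+\beta-\eta)\nu+1. \tag{5}$$

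Its discriminant is

$$\eta^2-2(1+\beta-2\beta/b)\eta+(1-\beta)^2=(\eta-\lambda_b)(\eta-\lambda_b^+).$$

### 6.1 A selection lemma

**Lemma 6.1.** *Let $b\ge2$ and $0\le\tau\le1-2/b$. Let $v_j$, $j\in\Gamma$, be independent, finitely supported random vectors in $\mathbb R^k$. Suppose that $\mathbb Ev_jv_j^\top=A_j+A_j'$, where $A_j,A_j'\succeq0$ have ranks at most $b$ and $1$, respectively. Put $G=\sum_j(A_j+\tau A_j')$ and $C=I-G$. Assume that:*

1. *$C\succeq0$ and $\operatorname{tr}G\le\beta n$;*
2. *for each $l\in\Gamma$, conjugation by some orthogonal matrix maps every $A_j$ to $A_{j+l}$ and every $A_j'$ to $A_{j+l}'$;*
3. *either $C=0$ or all $A_j'=0$.*

*Let $Y=C+\sum_jv_jv_j^\top$. Then some outcome has $Y\succeq\lambda_b(\beta)I$, and some outcome has $Y\succ0$ and $\operatorname{tr}(GY^{-1})\le\alpha_b(\beta)\beta n$.*

*Proof.* By Fact A.1, $f(t)=\mathbb E\det(tI+Y)$ is real-rooted. Its largest root $t_0$ is at most $0$. For $t>t_0$, define

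$$U=\frac{\mathbb E\operatorname{adj}(tI+Y)}{f(t)},\qquad u=\frac{\operatorname{tr}(GU)}{\beta n},\qquad\nu=1-tu .$$

Note that $\operatorname{tr}U=f'/f$. Now remove pixel $j$ and set

$$g(t,z_1,z_2)=\mathbb E\det\big(tI+Y-v_jv_j^\top+z_1A_j+z_2A_j'\big).$$

By Fact A.1, this polynomial is real stable and depends on the vectors only through their second moments. By assumption 2, it therefore does not depend on $j$. Its degree is at most $b$ in $z_1$ and at most $1$ in $z_2$.

Write $g,g_1,g_2,g_{11},g_{12}$ for the polynomial and its $z$-derivatives at $z_1=z_2=0$. Restoring $v_j$ applies the operator $1+\partial_1+\partial_2$. Differentiating in the direction $A_j+\tau A_j'$ applies $\partial_1+\tau\partial_2$. Hence

$$f=g+g_1+g_2,\qquad\beta uf=g_1+\tau g_2+g_{11}+(1+\tau)g_{12}. \tag{6}$$

Put $\xi=(g_1+g_2)/f=1-g/f$.

*Step 1: $\xi\le\beta\nu$ for $t>t_0$.* For $M=tI+Y$, we have

$$\operatorname{tr}(M\operatorname{adj}M)=k\det M,\qquad v_j^\top(\operatorname{adj}M)v_j=\det M-\det(M-v_jv_j^\top).$$

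Taking expectations gives $k=t\operatorname{tr}U+\operatorname{tr}(CU)+n\xi$. Since $C+G=I$, this is

$$k=(1+t)\operatorname{tr}(CU)+\beta n\,tu+n\xi. \tag{7}$$

We claim that $(1+t)\operatorname{tr}(CU)\ge\operatorname{tr}C$. This is trivial if $C=0$. Otherwise all $A'_j$ vanish, so $\mathbb EY=I$.

The function $\operatorname{tr}(CU)$ is the logarithmic derivative at $z=0$ of the stable polynomial $\mathbb E\det(tI+zC+Y)$. By Fact A.3(iii), it equals $\sum_ic_i/(t+r_i)$, where $c_i\ge0$ and the $-r_i$ are roots of $f$. At infinity,

$$U=t^{-1}I-t^{-2}\,\mathbb EY+O(t^{-3}),$$

so $\sum c_i=\sum c_ir_i=\operatorname{tr}C$. The claim now follows from the Cauchy–Schwarz inequality

$$\Big(\sum_i c_i(t+r_i)\Big)\Big(\sum_i\frac{c_i}{t+r_i}\Big)\ge\Big(\sum_ic_i\Big)^2.$$

Substituting the claim in (7) gives $n\xi\le\operatorname{tr}G-\beta n\,tu\le\beta n\nu$.

*Step 2: an inequality at one pixel.* Suppose that $t>t_0$ and that $\beta\nu<1$ on $[t,\infty)$. By Step 1, $g>0$ on this interval. By Fact A.3(i), the functions $g_1/g$ and $g_2/g$ are nonincreasing there. They vanish at infinity, so $g_1,g_2,\xi\ge0$.

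Fact A.3 also gives $gg_{12}\le g_1g_2$ and $gg_{11}\le(1-1/b)g_1^2$. Multiply the second identity in (6) by $g$, and use $\tau\le1$ and $1+\tau\le2(1-1/b)$. This yields

$$\beta u(1-\xi)f^2\le g(g_1+g_2)+(1-1/b)(g_1+g_2)^2=\xi(1-\xi/b)f^2 .$$

The function $\xi(1-\xi/b)/(1-\xi)$ increases on $[0,1)$, and $0\le\xi\le\beta\nu$. Therefore, at $t$,

$$u\le\frac{\nu(1-\beta\nu/b)}{1-\beta\nu}. \tag{8}$$

*Step 3: continuation to negative $t$.* On $[1,1/\beta]$, consider

$$\psi(\nu)=\frac{(\nu-1)(1-\beta\nu)}{\nu(1-\beta\nu/b)}.$$

It vanishes at the endpoints and has a positive maximum at some interior point $\nu_*$. For $\eta=\psi(\nu_*)$, the polynomial $Q_\eta$ is nonnegative on this interval and vanishes at $\nu_*$. Its discriminant is therefore zero, which gives $\psi(\nu_*)\ge\lambda_b$.

Let $t_1=\max(t_0,-\lambda_b)$. For $t>0$ we have $u\ge0$, and hence $\nu\le1$. Suppose that $\nu$ takes the value $\nu_*$ on $(t_1,\infty)$, and let $-\eta$ be the largest such point. Then $0<\eta<\lambda_b$, and (8) applies at $-\eta$ with $u=(\nu_*-1)/\eta$. It gives $\eta\ge\psi(\nu_*)\ge\lambda_b$, a contradiction.

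Thus $\nu<\nu_*$ on $(t_1,\infty)$. On this interval $\xi\ge0$, and $u$ is bounded above by (8). Identity (7) can be rewritten as

$$(1+t)f'/f=k+\beta nu-n\xi .$$

Since $1+t>1-\lambda_b>0$, the function $f'/f$ is bounded above on $(t_1,\infty)$. But $f'/f\to+\infty$ as $t\downarrow t_0$. Hence $t_0<-\lambda_b$, and Fact A.2 gives the first assertion.

At $t=0$ we have $\nu=1$, so (8) says that

$$\mathbb E\operatorname{tr}(G\operatorname{adj}Y)\le\alpha_b\,\beta n\;\mathbb E\det Y,$$

and $\mathbb E\det Y>0$. Singular outcomes contribute nonnegatively on the left and nothing on the right. Some nonsingular outcome therefore has $\operatorname{tr}(GY^{-1})\le\alpha_b\beta n$. ∎

Each application of the lemma uses the following construction. Give $\mathcal V$ a shift-invariant inner product, and let $\Phi:\mathbb R^k\to\mathcal V$ be an isometry onto it. Define $\Phi_ja=(\Phi a)(j)$. Draw the patterns independently from $\mu$ and set $v_j=\Phi_j^\top h_j$. Then

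$$\sum_jv_jv_j^\top=\Phi^\top J\Phi,\qquad \mathbb Ev_jv_j^\top=\Phi_j^\top\Sigma\Phi_j.$$

The shifts act on $\mathbb R^k$ by orthogonal matrices that permute the $\Phi_j$, which gives assumption 2.

### 6.2 Proof of Theorem 4.1

The kernel of $\Sigma_{\mathcal V}$ is shift-invariant, and $J$ annihilates it for every mask with patterns in the support of $\mu$. Passing to its orthogonal complement in $\mathcal V$, we may assume that $\Sigma_{\mathcal V}\succ0$.

Use the inner product $\langle x,\Sigma x'\rangle$. Apply Lemma 6.1 with $A_j=\Phi_j^\top\Sigma\Phi_j$, $A_j'=0$, $\tau=0$, $b=B$, and $k/n$ in place of $\beta$. Here $G=I$ and $\operatorname{tr}Y^{-1}=\operatorname{tr}(\Sigma_{\mathcal V}J_{\mathcal V}^{-1})$. Monotonicity of the constants in $\beta$ gives the first two assertions and the lower bound in (3).

Shifting a mask does not change the spectrum of $J_{\mathcal V}$. The average of $J$ over all shifts is the matrix $\Sigma$ of the mask's empirical distribution. Concavity of $\lambda_{\min}$ now gives the upper bound in (3). ∎

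### 6.3 Proof of Theorem 4.2

Identify $\mathcal U$ with $\mathbb R^b$ and work in $(\mathbb R^b)^\Gamma$, which has dimension $N=bn$. Replace each $h_j$ by its projection on $\mathcal U$, and rescale so that $\gamma=1$. Lengthening the vectors, or replacing zero vectors, only increases $J$. We may therefore assume that $\|h_j\|^2=b$ for every $j$. Then

$$J^2=bJ,\qquad\operatorname{tr}J=N. \tag{9}$$

*Step 1: the model.* Take a large $M>b/\beta$. Let $m_1<\dots<m_r$ be the first $r$ primes exceeding $M$, with $r$ maximal subject to

$$\beta':=b\Big(1-\prod_{i=1}^r(1-1/m_i)\Big)\le\beta .$$

Such an $r$ exists because the sum of the reciprocals of the primes diverges. Maximality gives $\beta'\ge\beta-b/M$. Choose $n_1n_2=\prod m_i$, so that $\Gamma\cong\prod_i\mathbb Z_{m_i}$ by the Chinese remainder theorem.

Let $F_i$ be the operator that averages over the $i$-th coordinate. The $F_i$ are commuting orthogonal projections, and they commute with the shifts. Define

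$$\mathcal V=\sum_i\operatorname{range}F_i,\qquad k=\dim\mathcal V=\beta'n .$$

For nonempty $S\subseteq\{1,\dots,r\}$, put

$$F_S=\prod_{i\in S}F_i,\qquad\Pi_S=\prod_{i\notin S}(I-F_i),\qquad T_S=F_S\Pi_S,\qquad\mathcal V_S=\ker\Pi_S=\sum_{i\notin S}\operatorname{range}F_i .$$

The spaces $\mathcal T_S=\operatorname{range}T_S$ form an orthogonal decomposition of $\mathcal V$, and $\mathcal T_S\perp\mathcal V_S$. Thus $\pi_S=\dim\mathcal T_S/k$ is a probability distribution. Since $\sum_{S\ni i}T_S=F_i$ and $k/N\le1/2$,

$$\sum_S\pi_S|S|=\frac Nk\sum_i\frac1{m_i}\le-\frac Nk\log\Big(1-\frac kN\Big)\le2 .$$

For $k_S=\dim\mathcal V_S$, we have $k-k_S\le N|S|/M$. Hence

$$\sum_S\pi_S\,\frac{k-k_S}{n}\le\frac{2b}M. \tag{10}$$

*Step 2: a lower bound on the inverse.* Let $\eta\ge0$ be such that $L=J-\eta I$ is positive definite on $\mathcal V$. For $\mathcal W\subseteq\mathcal V$, let $R(\mathcal W)$ be $L_{\mathcal W}^{-1}$, extended by zero on $\mathcal W^\perp$. The formula

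$$\langle y,R(\mathcal W)y\rangle=\max_{a\in\mathcal W}\big(2\langle y,a\rangle-\langle a,La\rangle\big)$$

shows that $R(\mathcal W)$ increases with $\mathcal W$. Set

$$R=R(\mathcal V),\qquad R_S=R(\mathcal V_S),\qquad Z_S=L-LR_SL,\qquad u=\operatorname{tr}R/k .$$

The symmetric operator $Z_S$ vanishes on $\mathcal V_S$, so $\Pi_SZ_S=Z_S$.

Partition the sensor into slices by fixing the coordinates in $S$. For every mask, $J$ is block diagonal with respect to these slices. So are the $F_i$ with $i\notin S$, and therefore so are $\Pi_S$, $R_S$ and $Z_S$. Each diagonal block of $F_S$ is the identity divided by $m_S=\prod_{i\in S}m_i$. It follows that

$$\operatorname{tr}(T_SZ_S)=\frac{\operatorname{tr}Z_S}{m_S},\qquad\operatorname{tr}T_S=\frac{N-k_S}{m_S}.$$

The compression of $Z_S$ to $\mathcal T_S$ thus has mean eigenvalue

$$a_S=\frac{\operatorname{tr}Z_S}{N-k_S}.$$

This compression is the Schur complement of $L_{\mathcal V_S}$ in $L_{\mathcal V_S\oplus\mathcal T_S}$. It is therefore positive definite, and its inverse is the $\mathcal T_S$-block of $R(\mathcal V_S\oplus\mathcal T_S)\preceq R$. The arithmetic–harmonic mean inequality gives $\operatorname{tr}(T_SR)\ge k\pi_S/a_S$. Summing over $S$ and applying that inequality again, we obtain

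$$u\sum_S\pi_Sa_S\ge1. \tag{11}$$

By (9), $L^2=(b-2\eta)L+\eta(b-\eta)I$. Also $\operatorname{tr}(R_SL)=k_S$. Hence

$$a_S=\frac{b(1-\eta)-(b-2\eta)\,k_S/n-\eta(b-\eta)\operatorname{tr}R_S/n}{b-k_S/n}, \tag{12}$$

and the denominator is at least $1$. Below, implicit constants depend only on $b,\beta,\epsilon$.

*Step 3: the mean-square bound.* We may assume that $J_{\mathcal V}\succ0$. Take $\eta=0$. By (10) and (12),

$$\sum_S\pi_Sa_S=1/\alpha_b+O(1/M).$$

Then (11) gives $E_{\rm av}=u\ge\alpha_b-\epsilon$ for large $M$.

*Step 4: the eigenvalue bound.* Decrease $\epsilon$ if necessary so that $\eta=\lambda_b+\epsilon/2<\min(1,\lambda_b^+)$. Suppose that $\lambda_{\min}(J_{\mathcal V})>\lambda_b+\epsilon$. Then $0\preceq R_S\preceq R\preceq(2/\epsilon)I$.

The operator $R-R_S$ vanishes on $L\mathcal V_S+\mathcal V^\perp$, which has dimension $k_S+N-k$. So its rank is at most $k-k_S$, and

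$$0\le\operatorname{tr}R-\operatorname{tr}R_S\le2(k-k_S)/\epsilon .$$

Together with (10) and (12), this gives

$$\sum_S\pi_Sa_S=\frac{b(1-\eta)-(b-2\eta)\beta-\eta(b-\eta)\beta u}{b-\beta}+O(1/M).$$

Insert this in (11), multiply by $\eta(b-\beta)/b$, and put $\nu=1+\eta u$. Since $u\le2/\epsilon$, the result is

$$Q_\eta(\nu)\le O(1/M).$$

But $Q_\eta$ has a positive leading coefficient and a negative discriminant. Its minimum on $\mathbb R$ is therefore positive and independent of $M$. This is a contradiction for large $M$. ∎

### 6.4 Proof of Theorem 4.3

Let $\Pi$ be the projection of $\mathbb R^B$ onto $\mathbf 1^\perp$. Every $d\in\mathcal D_s$ satisfies

$$\|\Pi h(d)\|^2=(B-1)\gamma(s). \tag{13}$$

*Upper bounds.* Let $\mu$ be uniform on $\mathcal D_s$. Permutation symmetry and (13), together with $\langle d,\mathbf 1\rangle=s$, give

$$\Sigma=\gamma(s)\,\Pi+\frac{\gamma(s)}\tau(I-\Pi),\qquad\tau=\frac{B-s}{s(B-1)}\in(0,1].$$

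Thus $\Sigma\succeq\gamma(s)I$, and Theorem 4.1 gives the upper bounds in (d). It also gives those in (a), where $\gamma(1)=1/(B\delta)$.

In (b), we have $s(B-2)\ge B$, which is equivalent to $\tau\le1-2/(B-1)$. Use the inner product $\gamma(s)\langle x,x'\rangle$, and take

$$A_j=\gamma(s)\,\Phi_j^\top\Pi\Phi_j,\qquad A_j'=\frac{\gamma(s)}\tau\,\Phi_j^\top(I-\Pi)\Phi_j .$$

Then $G=I$, and $Y$ has the spectrum of $J_{\mathcal V}/\gamma(s)$. Lemma 6.1, with $b=B-1$ and $k/n$ in place of $\beta$, gives the upper bounds in (b).

*Lower bounds.* If $\sigma=0$, every real pattern satisfies $\|h(d)\|^2\le1/\delta$. Theorem 4.2 with $\mathcal U=\mathbb R^B$ completes (a). The same theorem with $\mathcal U=\mathbf 1^\perp$, together with (13), completes (b).

For (d), put $c=(B-1)\gamma^*$. By Theorem 4.2, it suffices to show that $\|\Pi h(d)\|^2\le c$ on $[0,1]^B$. Equivalently,

$$(1-c\delta)\|d\|^2-\langle d,\mathbf 1\rangle^2/B-c\sigma^2\le0 .$$

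This holds at every vertex of the cube. Moreover, $c\delta\le\max_s(1-s/B)=1-1/B$, so the left side is convex in each coordinate separately. The inequality therefore holds on the whole cube.

To bound the gap in (d), note that $\lambda_{B-1}/\lambda_B=\lambda_B^+/\lambda_{B-1}^+$. When $b$ passes from $B-1$ to $B$, both $1-\beta/b$ and $\beta-\beta/b$ grow by a factor of at most $(B-1)^2/(B(B-2))$. The same then holds for $\lambda_b^+$ and $\alpha_b$.

Finally, $\gamma(2)\ge\gamma(1)$ is equivalent to $(B-3)\sigma^2\ge2\delta$. In that case $s^*\ge2$, and the values in (b) for $s=s^*$ equal the lower bounds in (d). This proves (c). ∎

### 6.5 Proof of Theorem 4.4

The whitened patterns have norm at most some $c_0=c_0(B,\sigma,\delta)$. Fix $0<\epsilon<1/2$, and partition their range into finitely many cells of diameter at most $\epsilon$. Expose the pixels in column order.

There is a cell that contains each $h_j$ with conditional probability at least some $c>0$, independent of the sensor size. In the i.i.d. case, take the most likely cell. In the Markov case, take the cell containing $0$, with $c=\min(1-q_0,q_1)^B$.

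Choose a smooth, real, even function supported in $[-\theta,\theta]^2$ whose Fourier coefficients $\phi_\infty$ have $\ell^2(\mathbb Z^2)$-norm one. Choose a square, of side $\ell$, outside which $\phi_\infty$ has $\ell^1$-norm at most $\epsilon$. For $n_1,n_2\ge\ell$, let $\phi$ be the periodization of $\phi_\infty$ on $\Gamma$. It has the required frequency support. It differs from the restriction of $\phi_\infty$ to the square by a vector of norm at most $\epsilon$, so $\|\phi\|\ge1-2\epsilon$.

Place $\lfloor n_2/\ell\rfloor$ such squares in disjoint groups of consecutive columns. With probability at least

$$1-(1-c^{\ell^2})^{\lfloor n_2/\ell\rfloor},$$

all the $h_j$ on one of them lie in the chosen cell. Shift $\phi$ to that square, and take a unit vector $a\in\mathbb R^B$ orthogonal to one point of the cell. The cube $x(j)=\phi(j)a$ belongs to $\mathcal V$ and satisfies $\langle x,Jx\rangle^{1/2}\le(1+c_0)\epsilon$. Thus, with probability tending to one,

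$$\lambda_{\min}(J_{\mathcal V})\le\frac{(1+c_0)^2\epsilon^2}{(1-2\epsilon)^2}.$$

Since $\epsilon$ is arbitrary, the first assertion follows.

For the second, fix $n_1\ge B/\beta$ and let $\mathcal V$ consist of the cubes that are constant along each column. Its load is $B/n_1$. As $n_2\to\infty$, the same argument shows that, with probability tending to one, some column carries a single binary pattern. A nonzero cube in $\mathcal V$ supported on that column and orthogonal to the pattern lies in the kernel of $J$. ∎

### 6.6 Proof of Theorem 5.1

The quantity $\operatorname{tr}P$ is convex in $J$ and is unchanged by shifting the mask. Averaging over shifts gives $\operatorname{tr}P\ge\operatorname{tr}P_\mu$.

For the other assertions, use the inner product on $\mathcal V$ defined by $K^{-1}+\Sigma_{\mathcal V}$. Take $A_j=\Phi_j^\top\Sigma\Phi_j$, $A_j'=0$, $\tau=0$ and $b=B$. Then

$$C=\Phi^\top K^{-1}\Phi,\qquad Y=\Phi^\top P^{-1}\Phi,\qquad\operatorname{tr}G=\operatorname{tr}(\Sigma_{\mathcal V}P_\mu),\qquad\operatorname{tr}(GY^{-1})=\operatorname{tr}(\Sigma_{\mathcal V}P).$$

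Both assertions follow from Lemma 6.1. ∎

### 6.7 Proof of Corollary 5.2

Let $\Delta>\Delta_m$, and put $\beta=\sqrt{m/n}$ and $\kappa=\Delta/(n\beta(1-\beta))$. Take $\mu$ uniform on $\mathcal D_1$, with $\delta=0$ and artificial noise $\sigma^2=\kappa/B$. Then $\Sigma=I/\kappa$, and

$$\operatorname{tr}(\Sigma_{\mathcal V}P_\mu)=\sum_i\frac{e_i}{e_i+\kappa}\le m+\frac\Delta\kappa=\beta n .$$

Theorem 5.1 gives a mask with

$$\operatorname{tr}P\le\frac{\kappa\beta n}{1-\beta}=\frac{\Delta}{(1-\beta)^2}.$$

Removing the artificial noise cannot increase the error of the same linear decoder. There are finitely many masks, and each has a best linear decoder, so we may let $\Delta\downarrow\Delta_m$. ∎

## 7 Conclusions

For shift-invariant linear models, we have determined the error that SCI mask design can guarantee. Binary masks of constant weight achieve it at every load below the critical one, and their density is given by (4). Their arrangement on the sensor is essential: the same patterns, drawn independently, have unbounded worst-case error.

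The results have several limits. With $\sigma>0$, we do not find the exact optimum when $B\le3$ or $(B-3)\sigma^2<2\delta$. The converse uses large sensors and particular models, so an individual model may admit a better mask, within the range (3). The proofs establish that the masks exist, possibly different ones for the two criteria, but give no polynomial-time construction. Constraints that couple different pixels, such as a single translating mask, are not covered.

## Appendix A Real stable polynomials

A real polynomial is *real stable* if it does not vanish when all its variables have positive imaginary part. In one variable, this means that it is real-rooted. In the first two facts, the $v_j$ are independent, finitely supported random vectors, and $C\succeq0$ is fixed.

**Fact A.1** ([16, Sections 3–4]; see also [22]). *For every square matrix $Z$,*

$$\mathbb E\det\Big(Z+\sum_jv_jv_j^\top\Big)=\prod_j(1+\partial_{s_j})\det\Big(Z+\sum_js_j\,\mathbb Ev_jv_j^\top\Big)\Big|_{s=0}.$$

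*If $Z=C+tI+\sum_iz_iZ_i$ with all $Z_i\succeq0$, this polynomial is real stable in $(t,z)$.*

The identity holds because the determinant is affine in each rank-one term. The determinant on the right is stable. Applying $1+\partial$ preserves stability, and so does real specialization unless the result is zero. That case is excluded because the polynomial is monic in $t$.

**Fact A.2** ([19, Theorem 1.7]). *For $Y=C+\sum_jv_jv_j^\top$, with positive probability $\lambda_{\min}(Y)$ is at least the smallest root of $\mathbb E\det(tI-Y)$.*

To apply the cited theorem, write $C$ as a sum of deterministic rank-one matrices.

**Fact A.3.** *Let $p$ be real stable.*

*(i) At real points where $p\ne0$, we have $\partial_i(\partial_lp/p)\le0$ for all $i,l$.*

*(ii) At such points, if $p$ has degree at most $b$ in its $l$-th variable, then $p\,\partial_l^2p\le(1-1/b)(\partial_lp)^2$.*

*(iii) Suppose that $p=p(t,z)$, that $p(\cdot,0)\not\equiv0$, and that $\varphi(t)=\partial_zp(t,0)/p(t,0)$ vanishes at infinity. Then $\varphi(t)=\sum_ic_i/(t+r_i)$, where $c_i\ge0$ and the $-r_i$ are the distinct roots of $p(\cdot,0)$.*

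*Proof.* These facts are standard. Factoring $p$ in its $l$-th variable shows that $\operatorname{Im}(\partial_lp/p)\le0$ when all variables lie in the upper half-plane. Expanding to first order at a real point, in positive imaginary directions, gives (i).

For (ii), the restriction to the $l$-th variable has at most $b$ roots $\zeta_i$, all real. By Cauchy–Schwarz,

$$-\partial_l(\partial_lp/p)=\sum_i(z_l-\zeta_i)^{-2}\ge(\partial_lp/p)^2/b .$$

For (iii), the polynomial $p(\cdot,0)$ is real-rooted, and continuity gives $\operatorname{Im}\varphi\le0$ on the upper half-plane. This forces every pole of $\varphi$ to be simple, with positive residue. ∎

## References

1. M. Zhao and S. Jalali. Theoretical characterization of effect of masks in snapshot compressive imaging. arXiv:2501.06653, 2025.
2. S. Jalali and X. Yuan. Snapshot compressed sensing: performance bounds and algorithms. *IEEE Trans. Inf. Theory* 65, 2019.
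3. M. Zhao, X. Chen, X. Yuan and S. Jalali. Untrained neural nets for snapshot compressive imaging: theory and algorithms. arXiv:2406.03694, 2024.
4. M. Zhao and S. Jalali. Snapshot compressive imaging under saturation: theory, mask design, and reconstruction. arXiv:2501.11869.
5. M. Iliadis, L. Spinoulas and A. K. Katsaggelos. DeepBinaryMask: learning a binary mask for video compressive sensing. *Digital Signal Processing* 96, 2020.
6. C. V. Correa, H. Arguello and G. R. Arce. Spatiotemporal blue noise coded aperture design for multi-shot compressive spectral imaging. *J. Opt. Soc. Am. A* 33, 2016.
7. A. Wuttig. Optimal transformations for optical multiplex measurements in the presence of photon noise. *Applied Optics* 44, 2005.
8. When image-optimal measurements discard physics: separation and optimal coded exposures. arXiv:2612.39460, 2026.
9. G. Ajjanagadde, C. Thrampoulidis, A. Yedidia and G. Wornell. Near-optimal coded apertures for imaging via Nazarov's theorem. arXiv:1810.12871, 2018.
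10. J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.
11. A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families III: sharper restricted invertibility estimates. *Israel J. Math.* 247, 2022.
12. H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.* 34, 2013.
13. L. C. Lau, R. Wang and H. Zhou. Experimental design using interlacing polynomials. arXiv:2410.11390, 2024.
14. M. Bownik and J. T. van Velthoven. On exponential frames near the critical density. arXiv:2411.19562, 2024.
15. N. Bansal and Y. Xu. Hardness of A/E-design under partition constraints. arXiv:2608.05468, 2026.
16. A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182, 2015.
17. M. Bownik. Selector form of Weaver's conjecture, Feichtinger's conjecture, and frame sparsification. arXiv:2405.18235, 2024.
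18. X. Chen and B. Liu. Explicit bounds for restricted invertibility with prescribed group cardinalities. arXiv:2610.15583, 2026.
19. A. W. Marcus, D. A. Spielman and N. Srivastava. Ramanujan graphs and the solution of the Kadison–Singer problem. *Proc. ICM*, 2014. arXiv:1408.4421.
20. P. Csikvári. Matchings in vertex-transitive bipartite graphs. *Israel J. Math.* 215, 2016. arXiv:1407.5409.
21. K. W. Wachter. The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.* 8, 1980.
22. D. G. Wagner. Multivariate stable polynomials: theory and applications. *Bull. Amer. Math. Soc.* 48, 2011.
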